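# On deciding whether a bounded context-free language is deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is undecidable whether a given context-free language is accepted by some deterministic pushdown automaton. We prove that this problem is decidable for bounded context-free languages and, more generally, for the languages of deterministic Parikh automata. The proof rests on a pumping condition which is necessary for all languages and sufficient for these. It also shows that the language of a deterministic Parikh automaton is deterministic context-free if and only if all its intersections with sets $w_1^*\cdots w_n^*$ are. As an application, determinism is decidable for the languages of ultralinear single-tree grammars. We also give a 2-ultralinear single-tree grammar whose language is inherently ambiguous.

*Keywords:* deterministic context-free language, bounded language, Parikh automaton, single-tree grammar, decidability.

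## 1 Introduction

A language is *deterministic* if it is accepted by a deterministic pushdown automaton (DPDA). It is *bounded* if it is contained in $w_1^*\cdots w_n^*$ for some words $w_1,\ldots,w_n$. The linear single-tree languages, whose inference was studied by Mäkinen [15], have both properties [10]. The ultralinear single-tree languages are still bounded, but they need not be deterministic. In this paper we ask which bounded languages are deterministic, and whether this can be decided.

Ginsburg and Greibach [6] have shown that determinism is undecidable for context-free languages in general. Ginsburg and Spanier [8] characterized the context-free languages among the letter-bounded languages with a semilinear set of exponents, and left open whether their condition is decidable. It is decidable for integer polyhedra [14], but Cadilhac [1] has recently reduced Hilbert's tenth problem over the rationals to the general case. Regularity is decidable for deterministic Parikh automata [3], which accept all bounded semilinear languages [2]. To our knowledge, the intermediate question of determinism has not been settled even for bounded context-free languages.

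We show here that determinism is decidable for the language of any deterministic Parikh automaton. The language need not be bounded, and it need not be known to be context-free. Section 2 gives a necessary condition, in the tradition of the iteration theorems for deterministic languages [6,11,16]. Section 3, the main part of the paper, builds a DPDA from this condition. Cycles of a finite graph are kept on a stack, an idea also used for vector addition systems in [13]. Section 4 decides the condition; its last step adapts an argument from the study of separability [4,5]. Section 5 returns to single-tree grammars.

Standard facts on context-free languages, including Parikh's theorem, can be found in [11]. We use quantifier elimination for Presburger arithmetic, and the effective equivalence of Presburger formulas and semilinear sets [8]. We write $\lambda$ for the empty word, $lg(w)$ for the length of $w$, and $w^{-1}L=\{v\mid wv\in L\}$. The set $\mathbb N$ contains $0$, and $e_i$ is a unit vector.

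Let $A=(Q,\Sigma,\delta,q_0)$ be a complete deterministic finite automaton, and let $E=Q\times\Sigma$ be its set of transitions. The vector $\Psi_q(v)\in\mathbb N^E$ tells how many times each transition is used when $v$ is read from $q$. We put $\Psi=\Psi_{q_0}$. For any $X\subseteq\mathbb N^E$, we call

$$L(A,X)=\{w\mid \Psi(w)\in X\}$$

a *counting language*. If $X$ is semilinear, then $(A,X)$ is a *deterministic Parikh automaton* [2,12]. The usual definition has counters and final states. It gives the same languages, since $\Psi(w)$ determines the counter values and the last state by linear conditions.

## 2 The pumping condition

A *pattern* is a tuple $\pi=(u_0,g_1,u_1,\ldots,g_k,u_k)$ of words, where $k\ge0$ and the *loops* $g_i$ are nonempty. For $n\in\mathbb N^k$ we put

$$\pi(n)=u_0g_1^{n_1}u_1\cdots g_k^{n_k}u_k.$$

A *box* of modulus $m\ge1$ is a set $r+m\mathbb N^k$ with $m\le r_i<2m$ for all $i$. These boxes partition the vectors whose coordinates are all at least $m$. A vector in $\mathbb N^k$ is *local* if it has exactly one nonzero coordinate, or exactly two and they are consecutive.

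Given a language $L$ and a pattern $\pi$, consider the following properties of a box $B$ of modulus $m$.

**(S)** For every word $v$ there is a threshold $t$ such that, for all $i$ and all $n\in B$ with $n_i\ge t$, we have $\pi(n)v\in L$ if and only if $\pi(n+me_i)v\in L$.

**(C)** There is a local $h\in m\mathbb N^k$ such that $\pi(n)^{-1}L=\pi(n+h)^{-1}L$ for all $n\in B$.

Intuitively, (S) holds when all the exponents are stored on the stack. Property (C) holds when an exponent is forgotten or is cancelled against its neighbour. We say that $\pi$ is *good* for $L$ if, for some $m$, every box of modulus $m$ satisfies (S) or (C). If $m$ divides $m'$, then each box of modulus $m'$ lies in a box of modulus $m$ and inherits either property from it. Thus $m$ can always be replaced by a multiple.

As an example, let $L=\{a^ib^jc^jd^i\mid i,j\ge0\}$. The pattern $a^{n_1}b^{n_2}$ satisfies (S), and $a^{n_1}b^{n_2}c^{n_3}$ satisfies (C) with $h=(0,m,m)$. On the other hand, $a^{n_1}b^{n_2}$ is not good for $\{a^ib^jc^l\mid i=j\text{ or }j=l\}$. On the box containing $(m,m)$, the word $v=\lambda$ violates (S) and forces $h_1=h_2$ in (C). The word $c^{n_2}$ then violates (C) when $n_1>n_2$.

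We now show that every pattern is good for a deterministic language $L$. Take a DPDA $D$ which reads every input $w\#$ up to the endmarker $\#$, never empties its stack, and halts after $\#$ in a state telling whether $w\in L$ [11]. A configuration is written $\alpha s$, where $s$ is the state and $\alpha$ is the stack with its top on the right. We write $K\xrightarrow{x}K'$ if some sequence of moves reading $x$ leads from $K$ to $K'$.

We claim that for every pattern there is an $m$ such that each box $r+m\mathbb N^k$ satisfies (C) or the following property.

**(P)** There are stack words $\alpha_i$ and $\beta_i\ne\lambda$, and a state $s$, such that for every $j\in\mathbb N^k$ the word $\pi(r+mj)$ leads from the initial configuration to $\alpha_0\beta_1^{j_1}\alpha_1\cdots\beta_k^{j_k}\alpha_ks$.

The claim holds for the pattern $(\lambda)$. Every other pattern is obtained by repeatedly appending a letter or a loop. At each step the new modulus will be a sufficiently large multiple of the old one, so the exponents may be assumed to exceed any fixed bound. Property (C) passes to the longer pattern by taking quotients. It remains to treat each of the finitely many boxes with (P).

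Let $x$ be the appended letter, or the infinite word $ggg\cdots$ if the loop $g$ is appended. Put $\alpha=\alpha_k$ and $\beta=\beta_k$, and run $D$ on $x$ from the configuration $\cdots\beta\beta\beta\alpha s$ with an infinite stack. If $x$ is a letter, we stop when it has been read. If $k=0$, we start from $\alpha_0s$, and only the second case below occurs.

*Case 1: every copy of $\beta$ is eventually removed.* Consider the moments at which the successive copies have just been removed. Two of them have the same state $s'$ and the same input position, positions being taken modulo $lg(g)$ for a loop. Hence

$$\beta^b\alpha s\xrightarrow{x_1}s',\qquad \beta^{b'}s'\xrightarrow{x_2}s',$$

where $b'\ge1$ and $x_1x_2$ is a prefix of $x$.

For a letter, $x_2=\lambda$, so raising $j_k\ge b$ by $b'$ does not change the quotient. For a loop, $lg(x_2)=d\cdot lg(g)$ with $d\ge0$, and $g^l=x_1y$ implies $g^{l+d}=x_1x_2y$. Raising $j_k$ by $b'$ and $l$ by $d$ therefore leads to the same configuration with the same unread input $y$. In both cases, repeating this step gives (C).

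*Case 2: only $b$ copies of $\beta$ are touched, for some $b$.* For $j_k\ge b$ the same moves are made on the actual stack. Thus there is no infinite sequence of $\lambda$-moves, and all of $x$ is read. For a letter we obtain $\beta^b\alpha s\xrightarrow{x}\alpha's'$, which gives (P).

For a loop, there are infinitely many moments after which the stack never drops below its current height. Choose two of them with the same state and top symbol, and with different input positions congruent modulo $lg(g)$. Then

$$\beta^b\alpha s\xrightarrow{x_1}\alpha'Zs',\qquad Zs'\xrightarrow{x_2}\beta'Zs',$$

where $lg(x_2)=d\cdot lg(g)$ and $d\ge1$. For large $l$ we have $g^l=x_1x_2^iy$, where the proper prefix $y$ of $x_2$ depends only on $l\bmod d$. If $Zs'\xrightarrow{y}\alpha''s''$, then the configuration reached ends in $\beta^{j_k-b}\alpha'(\beta')^i\alpha''s''$. Take the new modulus divisible by $d$. We obtain (P) if $\beta'\ne\lambda$, and (C) if $\beta'=\lambda$. This proves the claim.

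Finally, let $D$ have $\nu$ states. We show that (P) gives (S) on the sub-boxes of modulus $m\cdot\nu!$. Fix $v$. A *situation* is a pair consisting of a state and a suffix of $v\#$, or one of the verdicts "accept" and "reject". A stack word $\beta$ defines a map $f_\beta$ on situations, which fixes the verdicts. On a pair, run $D$ with stack $\beta$. If the stack becomes empty, the value is the state and the unread input at that moment. Otherwise the value is "accept" if $D$ accepts, and "reject" if it does not.

We have $f_{\alpha\beta}=f_\alpha\circ f_\beta$. Since the unread input never grows, every periodic orbit of $f_\beta$ has length at most $\nu$. Hence $f_\beta^{\,j+\nu!}=f_\beta^{\,j}$ as soon as $j$ is at least the number of situations. Applying this to each $\beta_i$ gives (S), and we have proved the following lemma.

**Lemma 1** *If $L$ is deterministic, then every pattern is good for $L$.*

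For a counting language $L=L(A,X)$, only special patterns will be needed. A *cycle* is a pair $\gamma=(q,g)$, where the nonempty word $g$ leads from $q$ back to $q$ without any other repetition of states. We call $q$ the *root* of $\gamma$ and put $\bar\gamma=\Psi_q(g)$. The finite set of cycles is denoted by $\Omega$.

A pattern is *simple*, of *type* $(\gamma_1,\ldots,\gamma_k;q)$, if the pairs $\gamma_i=(\delta(q_0,u_0\cdots u_{i-1}),g_i)$ are distinct cycles and $\delta(q_0,u_0\cdots u_k)=q$. Then every $\pi(n)$ leads to $q$, and

$$\Psi(\pi(n))=\Psi(\pi(0))+\sum_i n_i\bar\gamma_i.$$

We recall the standard fact that for each $q$ there is a set $W_q=w_1^*\cdots w_l^*$ with $\Psi_q(W_q)=\Psi_q(\Sigma^*)$. Indeed, a path of length at least $|Q|^2$ has $|Q|$ consecutive transitions none of which enters a new state. They contain a cycle whose removal leaves the set of visited states unchanged. Remove cycles in this way until the path is shorter than $|Q|^2$, and then insert them again, with equal cycles next to each other. The resulting words belong to finitely many patterns, and hence to one product of stars.

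Suppose that $\pi$ is simple and ends in $q$, and that $L'=L\cap u_0^*g_1^*u_1^*\cdots g_k^*u_k^*W_q$ is deterministic. For every $v$ there is a $v'\in W_q$ such that, for all $n$, we have $\pi(n)v\in L$ if and only if $\pi(n)v'\in L'$. So (S) and (C) pass from $L'$ to $L$, and Lemma 1 gives the following.

**Lemma 2** *Let $L$ be a counting language. If $L\cap w_1^*\cdots w_n^*$ is deterministic for all $n$ and all words $w_1,\ldots,w_n$, then every simple pattern is good for $L$.*

## 3 The recognition algorithm

Throughout this section, $L=L(A,X)$ is a counting language for which every simple pattern is good. The set $X$ need not be semilinear. We construct a DPDA for $L$.

The automaton cuts its input into cycles and pushes them on the stack. It also keeps a set $H$ of vectors which are known to have no effect on acceptance, and it uses them to cancel cycles. Whenever this is not enough, a good pattern will supply a further vector, linearly independent of the earlier ones. This can happen at most $|E|$ times, and therefore a finite control suffices.

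**Valid vectors.** Put $L(q,x)=\{v\mid x+\Psi_q(v)\in X\}$. For a finite $H\subseteq\mathbb N^E$, let $\langle H\rangle$ be the subgroup of $\mathbb Z^E$ generated by $H$, and write $x\equiv_Hy$ if $x-y\in\langle H\rangle$. We say that $H$ is *valid* at $(q,x)$ if $L(q,x+h)=L(q,x)$ for every sum $h$ of elements of $H$, repetitions allowed. We have two immediate facts.

**(V1)** If $H$ is valid at $(q,x)$, then it is valid at $(\delta(q,v),x+\Psi_q(v))$ for all $v$.

**(V2)** If $H$ is valid at $(q,x)$ and at $(q,y)$, and $x\equiv_Hy$, then $L(q,x)=L(q,y)$.

The first follows by taking quotients. The second holds because $x+h=y+h'$ for two such sums $h$ and $h'$.

In what follows, $w$ is the input read so far and $q=\delta(q_0,w)$. For $M\ge1$ and $\Gamma\subseteq\Omega$, the *family* $F(M,\Gamma)$ consists of the vectors

$$x(j)=\Psi(w)+M\sum_{\gamma\in\Gamma}j_\gamma\bar\gamma,\qquad j\in\mathbb N^\Gamma.$$

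The set $H$ is valid *on* the family if it is valid at every $(q,x(j))$. The family is *stored* if for every $v$ there is a $t$ such that $L(q,x(j))$ and $L(q,x(j+e_\gamma))$ agree on $v$ whenever $j_\gamma\ge t$. Both properties are preserved when $M$ is replaced by a multiple, $\Gamma$ by a subset, or $w$ by an extension.

A *period* of the family is a vector $h=M\sum_{\gamma\in\Gamma}p_\gamma\bar\gamma$, with $p\in\mathbb N^\Gamma$, such that $L(q,x+h)=L(q,x)$ for all $x$ in the family. It is *new* if no positive multiple of it lies in $\langle H\rangle$. Since a family is closed under adding its periods, we have the following.

**(V3)** If $H$ is valid on a family and $h$ is a period of it, then $H\cup\{h\}$ is valid on it.

A cycle $\gamma$ is *null* if $p\bar\gamma\in\langle H\rangle$ for some $p\ge1$. Two cycles $\gamma$ and $\eta$ are *opposite* if neither is null and $p\bar\gamma+p'\bar\eta\in\langle H\rangle$ for some $p,p'\ge1$. No cycle is opposite to itself. For every $H$ we fix a choice of these coefficients, and an upper bound $R\ge1$ for all of them.

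**(V4)** If $H$ is valid on a stored family $F(M,\Gamma)$ and $\gamma,\eta\in\Gamma$ are opposite, then $M\bar\gamma$ is a new period of the family.

To see this, let $z=M(p\bar\gamma+p'\bar\eta)\in\langle H\rangle$ and let $x$ be in the family. By (V2), for all $i\geq 0$,

$$L(q,x)=L(q,x+iz),\qquad L(q,x+M\bar\gamma)=L(q,x+iz+M\bar\gamma).$$

The right hand sides agree on any given $v$ when $i$ is large. Hence the left hand sides are equal. The period is new because $\gamma$ is not null.

**The memory.** The automaton keeps three objects:

- a *frame* $(H,M,c)$, where $H\subseteq\mathbb N^E$ is finite, $M\ge1$, and $c\in\mathbb N^E$;
- a word $\rho$ leading from $q_0$ to $q$ without repeating a state;
- a stack word $\sigma\in\Omega^*$.

Let $n_\gamma$ be the number of occurrences of $\gamma$ in $\sigma$, and let $alph(\sigma)=\{\gamma\mid n_\gamma>0\}$. We maintain the following invariants.

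**(I1)** $\Psi(w)\equiv_Hc+\Psi(\rho)+\sum_\gamma n_\gamma\bar\gamma$.

**(I2)** $H$ is valid on $F(M,alph(\sigma))$.

**(I3)** If $\sigma=\gamma_1\cdots\gamma_l$, then $w=w_0\cdots w_l$, where $w_0\cdots w_{i-1}$ leads to the root of $\gamma_i$ for every $i$. The factors may be empty.

An *ordering* is a scattered subword of $\sigma$ containing each member of $alph(\sigma)$ exactly once.

**The test.** By (I3), the cycles of an ordering can be inserted into $w$ to form a simple pattern. This pattern is good, but its modulus may depend on $w$. We therefore replace it by an equivalent pattern from a finite list depending only on the frame.

Fix a frame. A *request* consists of a type $(\gamma_1,\ldots,\gamma_k;q)$ and a vector $d\in\mathbb N^E$. A *model* of the request is a simple pattern $\pi$ of this type, together with $z\in\mathbb N^k$, such that $H$ is valid at $(q,\Psi(\pi(Mj)))$ for all $j\in\mathbb N^k$, and

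$$\Psi(\pi(0))\equiv_Hd+M\sum_iz_i\bar\gamma_i.$$

For every request having a model, fix one model $(\pi,z)$. Fix also a multiple $m$ of $M$ showing that $\pi$ is good. For each box of modulus $m$, fix either a vector as in (C) or, if there is none, a threshold as in (S) for $v=\lambda$. Let $t\ge m$ bound these thresholds. The *size* of the request is $t+M+M\sum_iz_i$.

Put $T_0=R$. Given $T_s$, consider the requests which have a model and in which

$$d=c+\Psi(\rho)+\sum_{\gamma\in\Omega}d_\gamma\bar\gamma,\qquad 0\le d_\gamma<\max(T_s,M),\tag{1}$$

for some word $\rho$ that repeats no state when read from $q_0$. There are finitely many of them. Choose $T_{s+1}$ greater than $T_s$ and than all their sizes. Do this for $s=0,\ldots,|\Omega|$. Let $T=T_{|\Omega|+1}$, and let $M'$ be a common multiple of $M$ and of the moduli of all the requests considered. The numbers $T$ and $M'$ depend only on the frame.

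Suppose now that (I1)–(I3) hold. Let an ordering be given, together with a vector $n'\in\mathbb N^\Omega$ which vanishes outside $alph(\sigma)$ and satisfies

$$\sum_\gamma n'_\gamma\bar\gamma\equiv_H\sum_\gamma n_\gamma\bar\gamma.\tag{2}$$

One of the $|\Omega|+1$ intervals $[T_s,T_{s+1})$ contains no $n'_\gamma$. Take the first one, put $\Gamma=\{\gamma\mid n'_\gamma\ge T_{s+1}\}$, and list $\Gamma$ as $\gamma_1,\ldots,\gamma_k$ according to the ordering. Define $d$ by (1), with the current $\rho$, taking $d_\gamma=n'_\gamma\bmod M$ for $\gamma\in\Gamma$ and $d_\gamma=n'_\gamma$ otherwise. With $f_i=\lfloor n'_{\gamma_i}/M\rfloor$, we obtain from (I1) and (2)

$$\Psi(w)\equiv_Hd+M\sum_if_i\bar\gamma_i.$$

By (I3), inserting the loops of $\gamma_1,\ldots,\gamma_k$ into $w$ gives a simple pattern. By (I2), this pattern and $f$ form a model of the request with type $(\gamma_1,\ldots,\gamma_k;q)$ and vector $d$. So this request has a fixed model $(\pi,z)$, and its size is less than $T_{s+1}$.

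Put $y=M(f-z)$. By the definition of size, $y_i\ge t\ge m$ for all $i$. Hence $y$ lies in a box $B$ of modulus $m$, and $B$ is determined by the request and the residues $n'_\gamma\bmod M'$. For every $j\in\mathbb N^k$ we have $y+M'j\in B$, and (V2) gives

$$L\Big(q,\Psi(w)+M'\sum_ij_i\bar\gamma_i\Big)=\pi(y+M'j)^{-1}L.$$

If a vector $h_B$ was fixed for $B$ by (C), then $M'\sum_ip_i\bar\gamma_i$, with $p=h_B/m$, is a period of $F(M',\Gamma)$. Otherwise $B$ satisfies (S), and $F(M',\Gamma)$ is stored. In this case $w\in L$ if and only if $\pi(y)\in L$. By (S), the truth value of $\pi(y)\in L$ is the same for all $y\in B$ whose coordinates are at least $t$, so it is determined by the request and $B$. We call this procedure *the test*, and summarize it as follows.

**Lemma 3** *For every frame there are $T>R$ and a multiple $M'$ of $M$ with the following property. Suppose that (I1)–(I3) hold, and that an ordering and a vector $n'$ as in (2) are given. Then the frame, $\rho$, the ordering, and the numbers $\min(n'_\gamma,T)$ and $n'_\gamma\bmod M'$ determine a set $\Gamma$ with*

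$$\{\gamma\mid n'_\gamma\ge T\}\subseteq\Gamma\subseteq\{\gamma\mid n'_\gamma>R\},$$

*and a correct answer of one of the following forms.*

1. *The family $F(M',\Gamma)$ is stored. This answer also tells whether $w\in L$.*
2. *The vector $h=M'\sum_ip_i\bar\gamma_i$ is a period of $F(M',\Gamma)$. Here $p$ is local, and $\gamma_1,\ldots,\gamma_k$ lists $\Gamma$ according to the ordering.*

For each frame, the test is thus a finite table. Notice that a period given by the test is new provided that no $\gamma_i$ is null and no two consecutive $\gamma_i$ are opposite.

**The algorithm.** The numbers $R$, $T$ and $M'$ always refer to the current frame. We say that $\sigma$ is *clean* if $\{\gamma\mid n_\gamma\ge R\}$ contains no null cycle and no two opposite cycles. To *erase* $\gamma$ means to remove all its occurrences from $\sigma$. The frame is changed only by the following procedure.

**procedure** Adopt($h$); { $T$ and $M'$ are those of the frame at the call }
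**begin**
&emsp;**for** each $\gamma$ with $n_\gamma\le T$ **do** add $n_\gamma\bar\gamma$ to $c$ and erase $\gamma$;
&emsp;$H:=H\cup\{h\}$; $M:=M'$;
&emsp;**while** $\sigma$ contains two opposite cycles $\gamma$ and $\eta$ **do** $H:=H\cup\{M\bar\gamma\}$;
&emsp;**for** each null $\gamma$, with its fixed coefficient $p$, **do** add $(n_\gamma\bmod p)\bar\gamma$ to $c$ and erase $\gamma$;
**end**; { Adopt }

All choices left open in the procedure and in the algorithm are made by a fixed rule.

**Algorithm 1 (DET)**

Input: *A word, read from left to right.*
Output: *For every prefix $w$, whether $w\in L$.*

Start with $(H,M,c)=(\emptyset,1,0)$ and $\rho=\sigma=\lambda$, and repeat the following steps.

1. Run the test with $n'=n$ and the ordering by first occurrences. If it gives a period $h$, call Adopt($h$) and repeat this step. Otherwise report whether $w\in L$.

2. Read the next letter and append it to $\rho$. If a state is now repeated, cut the resulting cycle $\xi$ from the end of $\rho$ and push it on $\sigma$. If $\sigma$ is clean, go to step 1.

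3. { Now $n_\xi=R$. } If $\xi$ is null, with $p\bar\xi\in\langle H\rangle$, then erase $\xi$, push $R-p$ copies of it, and go to step 1.

4. Let $\tau$ be the shortest suffix of $\sigma$ containing $R$ occurrences of a single cycle $\gamma$ opposite to $\xi$, and let $p\bar\gamma+p'\bar\xi\in\langle H\rangle$. If $lg(\tau)\le|\Omega|T$, then delete $p$ occurrences of $\gamma$ from $\tau$, erase $\xi$, push $R-p'$ copies of $\xi$, and go to step 1.

5. Form the ordering which takes the first occurrence of each cycle opposite to $\xi$ and the last occurrence of every other cycle. Run the test with this ordering and $n'=n+T(pe_\gamma+p'e_\xi)$. If it gives a period $h$, call Adopt($h$). Otherwise call Adopt($M'\bar\gamma$). Go to step 1.

**Correctness.** We show that whenever step 1 begins, $\sigma$ is clean, (I1)–(I3) hold, and so does the following invariant.

**(I4)** The family $F(M',\{\gamma\mid n_\gamma>T\})$ is stored.

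All this is true initially.

Consider first a call of Adopt. Call it *legal* if (I1)–(I4) hold and $h$ is a new period of some $F(M',\Gamma)$ with $\{\gamma\mid n_\gamma>T\}\subseteq\Gamma\subseteq alph(\sigma)$. By (I2) and (V3), the set $H\cup\{h\}$ is then valid on $F(M',\Gamma)$, and hence on the stored family of (I4). After the first two lines of the procedure, this stored family is $F(M,alph(\sigma))$.

By (V4) and (V3), each round of the while-loop preserves (I2) and raises the rank of $\langle H\rangle$. So the loop stops. After the last line, $\sigma$ contains neither null nor opposite cycles, and it is clean. Every line preserves (I1) and (I3). Since $F(M,alph(\sigma))$ is still stored, (I4) holds for the new frame. Thus a legal call ends with a clean stack, with (I1)–(I4), and with a greater rank of $\langle H\rangle$.

In step 1 the stack is clean and $\Gamma\subseteq\{\gamma\mid n_\gamma>R\}$. Hence a period given by the test is new, and the call is legal. As the rank is at most $|E|$, the step ends. The report is then correct, and $F(M',\{\gamma\mid n_\gamma\ge T\})$ is stored.

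Step 2 clearly preserves (I1). It preserves (I3), because the root of $\xi$ is the current state. It preserves (I2) by (V1), applied to the new letter followed by powers of the loop of $\xi$. Each count grows by at most one, so (I4) follows from the last test of step 1. If $\sigma$ is no longer clean, then a cycle $\xi$ was pushed and $n_\xi$ has just reached $R$. Moreover, $\xi$ is null, or it is opposite to a cycle with at least $R$ occurrences. So steps 3 and 4 are well defined.

The deletions in steps 3 and 4 subtract an element of $\langle H\rangle$ from $\sum n_\gamma\bar\gamma$, and they increase no count. They therefore preserve (I1), (I2) and (I4). They preserve (I3), since the copies pushed back have the current state as their root. Afterwards $n_\xi<R$, and $\sigma$ is clean again.

It remains to show that the call in step 5 is legal. This is where the locality in (C) is needed. Since $lg(\tau)>|\Omega|T$, some cycle $\eta$ occurs more than $T$ times in $\tau$. The cycle $\xi$ and each cycle opposite to it occur at most $R<T$ times in $\tau$. Hence $\eta$ is neither equal nor opposite to $\xi$.

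By the minimality of $\tau$, every cycle which is opposite to $\xi$ and has at least $R$ occurrences in $\sigma$ occurs at or before the first position of $\tau$. In the ordering of step 5, all these cycles therefore precede $\eta$. The last member of the ordering is $\xi$, which is on top of the stack.

The vector $n'$ satisfies (2), and the set $\Gamma$ given by the test contains $\gamma$, $\xi$, and every cycle with more than $T$ occurrences, including $\eta$. Every member of $\Gamma\setminus\{\xi\}$ had at least $R$ occurrences before step 2, when the stack was clean. So no member of $\Gamma$ is null, and any opposite pair in $\Gamma$ involves $\xi$. The immediate predecessor of $\xi$ in $\Gamma$ is $\eta$ or a later cycle, and thus it is not opposite to $\xi$. Consequently, a period given by the test is new. If the test says instead that $F(M',\Gamma)$ is stored, then $M'\bar\gamma$ is a new period by (V4). In both cases the call is legal.

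**Implementation.** From a given frame, a call of Adopt can lead to only finitely many frames. Indeed, $h$ comes from a finite set, and there are finitely many possibilities for the other additions to $H$ and $c$. Every computation has at most $|E|$ calls. Hence only finitely many frames occur over all inputs. These frames, their tables, and $\rho$ fit in a finite control.

Apart from working within a bounded distance from the top of $\sigma$, the algorithm erases cycles and asks whether $\sigma$ belongs to certain regular languages. Finitely many such questions give the truncated counts, the residues, the orderings, and the cycle $\gamma$ of step 4. Let $\mu$ be a morphism from $\Omega^*$ to a finite monoid which recognizes all these languages.

A DPDA simulates these operations as follows. Each stack cell holds a cycle $\gamma$, a set $Y\subseteq\Omega$, and a table. The *content* of the cell is the content of the cell below it followed by $\gamma$, with all members of $Y$ erased from the resulting word. The bottom marker has empty content. For every $Y'\subseteq\Omega$, the table gives the $\mu$-image of the content with $Y'$ erased. The word $\sigma$ is the content of the top cell, so the top table answers the questions.

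To push a cycle, create a cell with $Y=\emptyset$ and compute its table from the one below. To erase a cycle, add it to the set $Y$ of the top cell and update that table. To pop, remove the top cell, erase the members of its set $Y$ in the new top cell, and repeat if the removed cycle itself belonged to $Y$. The DPDA enters a final state exactly when step 1 reports that $w\in L$.

Thus $L$ is deterministic. Since deterministic languages are closed under intersection with regular sets, Lemma 2 now gives the following theorem.

**Theorem 1** *For a counting language $L=L(A,X)$, the following conditions are equivalent.*

(a) *$L$ is deterministic.*

(b) *$L\cap w_1^*\cdots w_n^*$ is deterministic for all $n$ and all words $w_1,\ldots,w_n$.*

(c) *Every simple pattern is good for $L$.*

For arbitrary languages, (b) does not imply (a). The cube-free binary words meet every bounded language in a finite set, but they do not form a context-free language.

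## 4 The decision algorithm

Let $X$ now be semilinear. We show how to decide condition (c) of Theorem 1. There are finitely many types, and patterns without loops are always good. So fix a type $(\gamma_1,\ldots,\gamma_k;q)$ with $k\ge1$.

Let $U$ be the set of the vectors $\Psi(\pi(0))$ of the simple patterns of this type, and let $V=\Psi_q(\Sigma^*)$. Both are Parikh images of regular sets of paths, so both are effectively semilinear. Consider the Presburger relations

$$In(x,n,y)\iff x+\sum_in_i\bar\gamma_i+y\in X,$$

$$Eq(x,n,h)\iff\forall y\in V\ \big(In(x,n,y)\Leftrightarrow In(x,n+h,y)\big).$$

Write them as Boolean combinations of linear inequalities and congruences. Let $m_0$ be a common multiple of the moduli occurring in them. It suffices to consider boxes whose modulus $m$ is divisible by $m_0$.

As $j$ grows, the truth values of $Eq(x,n,jm_0h)$ and of $In(x,n+jm_0e_i,y)$ become constant. Denote the limits by $Eq^\infty(x,n,h)$ and $In_i^\infty(x,n,y)$. They are again effectively Presburger. Indeed, the congruences do not depend on $j$. An inequality $a(x,n)+b(h)\ge0$, with $b$ a linear form, has the limit

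$$b(h)>0\ \vee\ \big(b(h)=0\wedge a(x,n)\ge0\big),$$

and the inequalities in $In$ are treated in the same way.

We first express (C) and (S) by saying that the box avoids certain semilinear sets. Below, $\pi$ is a simple pattern of the fixed type, $x=\Psi(\pi(0))$, and $B$ is a box of modulus $m$. For a set $Y$ of pairs we write $Y(x)=\{n\mid(x,n)\in Y\}$.

The relation $Eq^\infty$ depends on $h$ only through the signs of finitely many linear forms. Compute local vectors $h_1,\ldots,h_s$ representing all the combinations of signs taken by local vectors, and put

$$Y_l=\{(x,n)\mid\neg Eq^\infty(x,n,h_l)\},\qquad l=1,\ldots,s.$$

Then *$B$ satisfies (C) if and only if it is disjoint from some $Y_l(x)$, $1\le l\le s$.* If (C) holds with $h$, it holds with all positive multiples of $h$. So $Eq^\infty(x,n,h)$ holds throughout $B$, and $h$ can be replaced by its representative. Conversely, let $B$ be disjoint from $Y_l(x)$, and let $n\in B$. Then $n$ and $n+mh_l$ both give the same quotient as $n+jm_0h_l$ for large $j$. Thus (C) holds with $mh_l$.

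Next, let $Z_i$ be the set of triples $(x,n,y)$ with $y\in V$ on which $In$ and $In_i^\infty$ differ. Property (S) holds if and only if, for all $i$ and $y$, the coordinate $n_i$ is bounded on

$$\{n\in B\mid(x,n,y)\in Z_i\}.$$

In one direction we iterate (S). In the other we use the fact that $In_i^\infty$ has the same value at $n$ and at $n+me_i$.

Write each $Z_i$ as a finite union of linear sets. Call such a linear set *long* if one of its generators is zero on $x$ and $y$ and positive on $n_i$. Let $Y_0$ be the projection to $(x,n)$ of the union of all the long sets, over all $i$. Then *$B$ satisfies (S) if and only if it is disjoint from $Y_0(x)$.* Indeed, in a set which is not long, $n_i$ is bounded in terms of $x$ and $y$. In a long set, we can repeatedly add $m$ times the generator in question. This keeps $n$ in $B$ and makes $n_i$ arbitrarily large.

The semilinear sets $Y_0,\ldots,Y_s$ depend only on the type. We have shown that $\pi$ fails to be good exactly when the following holds.

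**(∗)** For every positive multiple $m$ of $m_0$, some box of modulus $m$ meets all of $Y_0(x),\ldots,Y_s(x)$.

It remains to remove the quantifier over $m$. We do this as in the separability arguments of [4,5]. Write each $Y_l$ as a finite union of linear sets. For such a linear set $\Lambda$, let $P_\Lambda$ consist of the vectors $p\in\mathbb N^k$ for which $(0,p)$ is one of its generators. For fixed $x$, the other generators can be used only boundedly many times. Hence $\Lambda(x)$ is a finite union of sets $b+\mathbb NP_\Lambda$. Here $\mathbb NP$ and $\mathbb ZP$ denote the sets of combinations of $P$ with natural and integer coefficients.

Call $\Lambda$ *wide* if the sum of the vectors in $P_\Lambda$ is positive in all $k$ coordinates. Let $\widehat Y_l\subseteq\mathbb N^E\times\mathbb Z^k$ be the union of the sets $\Lambda+(\{0\}\times\mathbb ZP_\Lambda)$ over the wide linear sets $\Lambda$ of $Y_l$. We claim that (∗) is equivalent to

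$$\widehat Y_0(x)\cap\cdots\cap\widehat Y_s(x)\ne\emptyset.\tag{3}$$

Let $z$ be in this intersection, and let $m$ be given. For each $l$ we have $z=n+\sum_{p\in P_\Lambda}a_pp$, where $\Lambda$ is a wide linear set of $Y_l$, $n\in\Lambda(x)$, and the $a_p$ are integers. Add a large multiple of $m$ to every $a_p$. The result is a point of $Y_l(x)$ which is congruent to $z$ modulo $m$ and has all its coordinates at least $m$. These $s+1$ points lie in the same box, so (∗) holds.

Conversely, apply (∗) to $m=j!$ for all $j\ge m_0$. Each $Y_l(x)$ is a finite union of sets $b+\mathbb NP_\Lambda$. We can therefore choose one such set $b_l+\mathbb NP_{\Lambda_l}$ for each $l$, so that for infinitely many $j$ some box of modulus $j!$ meets all the chosen sets. Each chosen set has points with all coordinates arbitrarily large, so each $\Lambda_l$ is wide.

Consider the linear system stating that the cosets $b_l+\mathbb ZP_{\Lambda_l}$ have a common point. It is solvable modulo infinitely many factorials, and hence modulo every positive integer. By the Smith normal form, it is solvable in integers. This proves (3).

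Thus some simple pattern of the given type fails to be good if and only if some $x\in U$ satisfies (3). This is a sentence of Presburger arithmetic, and condition (c) is decidable.

If $L(A,X)$ is deterministic, a DPDA for it can be found by enumeration. For a context-free language $K$, the set $\Psi(K)$ is effectively semilinear: replace each word by its path in $A$ and apply Parikh's theorem. A deterministic language $K$ equals $L(A,X)$ if and only if $\Psi(K)\subseteq X$ and $\Psi(\Sigma^*\setminus K)\cap X=\emptyset$. Both conditions are decidable, since DPDA's can be complemented. We have arrived at our main result.

**Theorem 2** *It is decidable whether the language of a given deterministic Parikh automaton is accepted by a DPDA. If it is, such a DPDA can be constructed.*

Bounded semilinear languages are accepted by deterministic Parikh automata [2], and we recall why. Let $A$ be a deterministic automaton for $w_1^*\cdots w_n^*$. This set has only polynomially many words of each length. Hence, from a state on an accepting path, at most one transition allows a return to that state.

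The vector of an accepted word therefore determines the word, one transition at a time. If the transition allowing a return has a positive remaining count, it must be taken. Otherwise at most one outgoing transition has a positive remaining count. So every $L\subseteq w_1^*\cdots w_n^*$ equals $L(A,\Psi(L))$.

The set $\Psi(L)$ is effectively semilinear if $L$ is context-free. This is also true if $L$ is given by a semilinear set of exponents, because the pairs $(i,\Psi(w_1^{i_1}\cdots w_n^{i_n}))$ form the Parikh image of a regular language. Furthermore, it is decidable whether a context-free language is bounded, and suitable words $w_i$ can then be computed [7]. Finally, a commutative language is a counting language over an automaton with one state. Theorem 2 therefore has the following consequences.

**Theorem 3** *It is decidable whether $L$ is deterministic, when $L$ is given as*

(a) *a bounded language generated by a context-free grammar;*

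(b) *a language $\{w_1^{i_1}\cdots w_n^{i_n}\mid(i_1,\ldots,i_n)\in I\}$, where $I$ is semilinear;*

(c) *the commutative closure of a context-free language.*

## 5 On ultralinear single-tree grammars

In a *single-tree grammar* (STG), all the productions of each nonterminal, except possibly one, have terminal right hand sides [10]. A grammar is *$k$-ultralinear* if no sentential form has more than $k$ occurrences of nonterminals, and *ultralinear* if this holds for some $k$.

Consider an ultralinear STG without useless symbols. If a nonterminal $N$ is recursive, then every production on the way from $N$ back to $N$ has exactly one nonterminal on its right hand side. Otherwise, iteration would give arbitrarily many nonterminals. By the single-tree property, $N$ generates $\{u^ixv^i\mid i\ge0,\ x\in F\}$ for some words $u,v$ and a finite set $F$. The languages of the nonrecursive nonterminals are obtained from these and from finite sets by finitely many unions and products. They are thus all bounded, and Theorem 3 applies.

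For linear STG's the answer is always positive [10]. As reported in [15], Greibach et al. found an inherently ambiguous language generated by a 4-ultralinear STG, and conjectured that 3-ultralinear STG's generate only unambiguous languages. Mäkinen [15] gave a 3-ultralinear STG as a counterexample, observing that the grammar is ambiguous. In fact, inherent ambiguity appears already with the following 2-ultralinear STG:

$$S\to NbN$$

$$N\to aNa\mid\lambda\mid a\mid b.$$

The nonterminal $N$ generates $a^*\cup\{a^iba^i\mid i\ge0\}$. So the words generated by $S$ with exactly two $b$'s are the words $a^iba^jba^l$ with $i=j$ or $j=l$.

Take a generalized sequential machine which maps $a^ib^jc^l$ to $a^iba^jba^l$ for $i,j,l\ge1$. The inverse image of our language, intersected with $a^+b^+c^+$, is

$$\{a^ib^jc^l\mid i,j,l\ge1,\ i=j\text{ or }j=l\},$$

which is inherently ambiguous [11]. Both operations preserve unambiguity [9,11]. Hence our language is inherently ambiguous, and in particular it is not deterministic. This gives our last theorem.

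**Theorem 4** *It is decidable whether an ultralinear STG generates a deterministic language. There is a 2-ultralinear STG which generates an inherently ambiguous language.*

## References

[1] M. Cadilhac, Rational polynomial solvability reduces to stratifiability of semilinear sets. arXiv:2610.27482 (2026).

[2] M. Cadilhac, A. Finkel, and P. McKenzie, Bounded Parikh automata. *Proc. WORDS 2011, EPTCS* **63** (2011), 93–102.

[3] M. Cadilhac, A. Finkel, and P. McKenzie, Unambiguous constrained automata. *Internat. J. Found. Comput. Sci.* **24** (2013), 1099–1116.

[4] C. Choffrut and S. Grigorieff, Separability of rational relations in $A^*\times\mathbb N^m$ by recognizable relations is decidable. *Inform. Process. Lett.* **99** (2006), 27–32.

[5] L. Clemente, W. Czerwiński, S. Lasota, and C. Paperman, Regular separability of Parikh automata. *Proc. ICALP* (2017), article 117.

[6] S. Ginsburg and S. Greibach, Deterministic context free languages. *Inform. Contr.* **9** (1966), 620–648.

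[7] S. Ginsburg and E.H. Spanier, Bounded ALGOL-like languages. *Trans. Amer. Math. Soc.* **113** (1964), 333–368.

[8] S. Ginsburg and E.H. Spanier, Semigroups, Presburger formulas, and languages. *Pacific J. Math.* **16** (1966), 285–296.

[9] S. Ginsburg and J. Ullian, Preservation of unambiguity and inherent ambiguity in context-free languages. *J. ACM* **13** (1966), 364–368.

[10] S. Greibach, W. Shi, and S. Simonson, Single tree grammars. In: J. Ullman (ed.), *Theoretical Studies in Computer Science*, Academic Press, 1992, 73–99.

[11] M.A. Harrison, *Introduction to Formal Language Theory*. Addison-Wesley, 1978.

[12] F. Klaedtke and H. Rueß, Monadic second-order logics with cardinalities. *Proc. ICALP* (2003), 681–696.

[13] J. Leroux, V. Penelle, and G. Sutre, On the context-freeness problem for vector addition systems. *Proc. LICS* (2013), 43–52.

[14] J. Leroux, V. Penelle, and G. Sutre, The context-freeness problem is coNP-complete for flat counter systems. *Proc. ATVA* (2014), 248–263.

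[15] E. Mäkinen, On inferring linear single-tree languages. Report A-1998-11, Department of Computer Science, University of Tampere, 1998.

[16] S. Yu, A pumping lemma for deterministic context-free languages. *Inform. Process. Lett.* **31** (1989), 47–51.
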